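# From Products to Sums: Optimal Adaptive Generalization of Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Jegelka and Kelner (2022) showed that a three-layer ReLU network can be trained in polynomial time to compete with any function $\langle h(x),g(x)\rangle$ whose factors lie in the kernel spaces of its two hidden layers. Their bound scales with the *product* of the squared norms of the factors. We show that perturbed gradient descent on the same architecture, with one more regularizer and a clipped output, pays only their *sum*, times the squared size of the factors on the data. Up to constants, the new bound is never worse. It holds for every distribution, does not involve the dimension, and needs no eigenvalue assumption. It is minimax optimal up to logarithms. On an explicit family of problems, the network needs $\tilde O(k)$ samples, whereas the earlier bound, kernel methods, and weight decay alone all need $\Omega(k^2)$.

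## 1 Introduction

Many guarantees for wide neural networks compare training with regression in the Neural Tangent Kernel (NTK) (Jacot et al., 2018; Arora et al., 2019). This approach now gives optimal rates even for deep networks (Zhou et al., 2026), but it cannot explain an advantage of networks over kernels.

Building on Allen-Zhu et al. (2019), Gatmiry et al. (2022) studied a regime in which two trained layers interact. The network computes $\langle h(x),g(x)\rangle$, where the first layer supplies features $g$ and the second supplies input-dependent coefficients $h$. Their main theorem bounds the risk by twice the training error of any such function, plus $\tilde O((\|h\|^2\|g\|^2+1)/n)$. It therefore competes with a whole family of kernels. As we observe below, however, one fixed kernel dominates this family. *Does the same architecture admit a general oracle inequality that no kernel method satisfies?*

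Bounds that add the complexities of the layers, weighted by activations and Jacobians on the sample, are known (Wei & Ma, 2019). They apply to whatever network training produces, and do not say that training finds a network for which they are small. *Can gradient descent attain an additive bound in polynomial time, on every distribution?*

We answer both questions positively.

- We introduce a complexity measure $\zeta_+$ that is $O(\|h\|^2+\|g\|^2)$ when the factors are $O(1)$ on the sample. After rescaling the factors, it is always $O(\|h\|^2\|g\|^2+1)$. We prove the bound of Gatmiry et al. with $\zeta_+$ in place of the product (Theorem 1). Their eigenvalue parameter $\lambda_0$ disappears from the risk, the width and the running time.
- We derive an oracle inequality with leading constant one, and rates under moment conditions on the factors (Theorem 2). We prove matching lower bounds (Theorem 3).
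- We show that the saving can be quadratic, and that neither kernel methods nor weight decay alone can obtain it (Theorem 4).

**Further related work.** The closest precedent for an additive bound with an efficient algorithm is in matrix completion. Following work on the max-norm (Srebro & Shraibman, 2005; Hazan et al., 2012), Herbster et al. (2020) give online mistake and regret bounds in terms of a sum of two squared kernel norms. They treat sign matrices whose factors have unit-norm rows, and use matrix exponentiated gradient. Their rank-one embedding is related to our polarization step. Our results concern regression, arbitrary factors, and gradient descent on network weights. Ledent et al. (2021) give distribution-free bounds for a reweighted trace norm in terms of the feature dimension.

For networks, Bai & Lee (2020) and Chen et al. (2020) gain over kernels with quadratic models on nearly isotropic or whitened features. The latter assume a lower bound on the feature covariance. Nichani et al. (2023) prove nonlinear feature learning for hierarchical targets. Distribution-free separations from kernels are known for particular classes (Allen-Zhu & Li, 2019), including a superpolynomial one (Barzilai, 2026). Our separation is smaller than that one. Its role is to show that a general agnostic guarantee lies beyond kernels.

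## 2 Setup and the kernels of the two layers

We observe $n\ge3$ i.i.d. examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $|y_i|\le1$. Labels bounded by $B$ are handled by dividing by $B$. We write $R(f)=\mathbb E(f(x)-y)^2$, and $R_n(f)$ for its empirical version. The letter $C$ denotes universal constants, unmarked matrix norms are Frobenius norms, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

The architecture is that of Gatmiry et al.:

$$f_\theta(x)=\frac1{\sqrt{m_2}}\,a^\top\sigma\Big((V^{(0)}+V')\,W^s\frac1{\sqrt{m_1}}\sigma\big((W^{(0)}+W')x\big)\Big).\tag{1}$$

Here $\sigma$ is the ReLU, the signs $a\in\{\pm1\}^{m_2}$ and $W^s\in\{\pm1\}^{m_3\times m_1}$ are fixed, and $\theta=(V',W')$ is trained.

### 2.1 Kernels and factorizations

With $t=\langle x,x'\rangle$, let

$$F_2(t)=\frac14+\frac{\arcsin t}{2\pi},\qquad F_3(t)=\frac{\sqrt{1-t^2}}{2\pi}+tF_2(t).$$

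The kernels of the first and second layers are $H(x,x')=tF_2(t)$ and $K(x,x')=F_2(2F_3(t))$. Both equal $1/2$ on the diagonal and have nonnegative Taylor coefficients. The linear and quadratic coefficients of $H$ are $1/4$ and $1/(2\pi)$. The constant coefficient of $K$ is $F_2(1/\pi)\in(1/4,1/3)$, and its linear coefficient is at least $1/(4\pi)$. Hence the norms of the reproducing kernel Hilbert spaces (RKHS) satisfy

$$\|1\|_K^2\le4,\quad\|w^\top x\|_K^2\le4\pi\|w\|^2,\quad\|w^\top x\|_H^2\le4\|w\|^2,\quad\|x^\top Sx\|_H^2\le2\pi\|S\|^2.\tag{2}$$

A *pair* $(h,g)$ consists of two finite tuples of equal length, with entries in the RKHS of $K$ and of $H$ respectively. It represents the function $\langle h,g\rangle=\sum_jh_jg_j$. Set $\|h\|_K^2=\sum_j\|h_j\|_K^2$, and similarly for $g$. The *size* and *activity* of the pair are

$$N=\|h\|_K^2+\|g\|_H^2,\qquad A(x)=\|h(x)\|^2+\|g(x)\|^2 .$$

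They satisfy $2|\langle h,g\rangle(x)|\le A(x)\le N/2$.

Gatmiry et al. define $\|f\|_\zeta$ as the infimum of the RKHS norm of $f$ over the kernels $K(x,x')\langle g(x),g(x')\rangle$ with $\|g\|_H\le1$. Such a kernel has feature map $x\mapsto(g_j(x)K(x,\cdot))_j$, so

$$\|f\|_\zeta=\inf\{\|h\|_K\|g\|_H: f=\langle h,g\rangle\}.$$

Their Theorem 1 assumes that the Gram matrices of $K$ and $H$ have eigenvalues at least $\lambda_0$. After $\mathrm{poly}(n,1/\lambda_0)$ steps, it bounds the risk by $(\Im+\varpi')/n$, where

$$\Im=\inf_{(h,g)}\Big\{2nR_n(\langle h,g\rangle)+\varpi'\|h\|_K^2\|g\|_H^2\Big\},\qquad 1\le\varpi'=O\big(\log^3n+\log\tfrac1{\lambda_0}\big).\tag{3}$$

## 3 An additive complexity measure and generalization

We define

$$\zeta_+(h,g)=\inf_{M\ge1}\Big\{M\big(\|h\|_K^2+\|g\|_H^2\big)+\sum_{i=1}^n\Big(\frac{A(x_i)}M-1\Big)_+\Big\}.\tag{4}$$

The number $M$ is an activity threshold, and the last sum charges the examples that exceed it.

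**Proposition 1.**

*(a) Every pair satisfies $\zeta_+(h,g)\le N\max\{1,\max_iA(x_i)\}$.*

*(b) Every pair $(h,g)$ can be replaced by a pair representing the same function for which $N\max\{1,\sup_xA(x)\}\le2\|h\|_K^2\|g\|_H^2+1$.*

*(c) The fixed kernel $P(x,x')=K(x,x')H(x,x')$ satisfies $\|f\|_P\le\|f\|_\zeta$ for all $f$.*

### 3.1 Generalization

Fix $\delta\in(0,1/2]$ and let $\varpi=\log^3n+\log(1/\delta)$. Algorithm 1 is described in Section 4.

**Theorem 1.** *Algorithm 1 trains a network (1) of width $\mathrm{poly}(n,1/\delta)$ for $\mathrm{poly}(n,\log(d/\delta))$ gradient steps and returns $\hat f=\operatorname{clip}f_\theta$. For every data distribution, with probability at least $1-\delta$, simultaneously for all pairs $(h,g)$ and all $\gamma\in(0,1]$,*

$$R(\hat f)\le(1+\gamma)R_n(\langle h,g\rangle)+\frac{C\varpi}{\gamma}\cdot\frac{\zeta_+(h,g)+1}{n}.\tag{5}$$

Taking $\gamma=1$ and using Proposition 1(a,b) recovers the bound $(\Im+\varpi')/n$ with $\varpi'$ replaced by $C\varpi$. If the factors have length at most one on the sample, then $\zeta_+\le2(\|h\|_K^2+\|g\|_H^2)$, so the product becomes a sum.

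### 3.2 Concept classes and optimality

For $q\in[1,\infty]$, let $\|A\|_q$ be the $L_q$ norm of the activity under the input distribution. Put

$$\Lambda_q=N\max\{1,\|A\|_q\},\qquad\varepsilon_q(\Lambda)=\min\Big\{\Big(\frac\Lambda n\Big)^{q/(q+1)},\ \frac{\Lambda^2}n\Big\},$$

where the exponent is $1$ for $q=\infty$.

**Theorem 2.** *Fix a pair $(h,g)$ and let $f=\langle h,g\rangle$.*

*(a) With probability at least $1-2\delta$,*

$$R(\hat f)\le R(f)+C\sqrt{\frac{R(f)\,\varpi(\Lambda_\infty+1)}n}+\frac{C\varpi(\Lambda_\infty+1)}n .$$

*(b) If $\delta=1/n$, then for all $q\in[1,\infty]$ and $\gamma\in(0,1]$,*

$$\mathbb ER(\hat f)\le(1+\gamma)R(f)+\frac{C\log^3n}\gamma\Big(\varepsilon_q(\Lambda_q)+\frac1n\Big).$$

By Proposition 1(b), part (a) implies the bound $2R(f)+\tilde O((\|f\|_\zeta^2+1)/n)$ in Theorem 2 of Gatmiry et al. The algorithm is told neither $q$ nor $\Lambda_q$. The next result shows that both error terms in (a), and the noiseless rate in (b) for every $q$, are optimal up to logarithms.

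**Theorem 3.** *Let $1\le\Lambda\le n<d$, and let $\tilde f$ be the output of any learning rule.*

*(a) For each $q\in[1,\infty]$, there are a distribution and a pair with $y=\langle h,g\rangle(x)$, $\Lambda_q\le52\Lambda$, and $\mathbb ER(\tilde f)\ge\varepsilon_q(\Lambda)/8$.*

*(b) For each $s\in[\sqrt{\Lambda/n},1]$, there are a distribution and a pair with $R(\langle h,g\rangle)\le s^2$, $\Lambda_\infty\le9\Lambda$, and $\mathbb ER(\tilde f)-R(\langle h,g\rangle)\ge s\sqrt{\Lambda/n}/128$.*

### 3.3 Comparison with kernel fitting and weight decay

Let $k$ be even, and let $\alpha,\beta\in\{\pm1\}^k$ be independent and uniform. Consider the noiseless problem

$$x=x_{ab}=\frac{e_a+e_{k+b}}{\sqrt2},\qquad y=\alpha_a\beta_b,\qquad(a,b)\text{ uniform in }[k]^2.\tag{6}$$

**Theorem 4.** *For problem (6), with expectations taken also over $\alpha,\beta$:*

*(a) For every $\alpha,\beta$, Algorithm 1 has risk at most $C\varpi k/n$ with probability at least $1-\delta$.*

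*(b) A predictor in the span of $n$ functions chosen without the labels has expected risk at least $1-n/k^2$. A predictor that is linear in the labels has expected risk at least $(1-n/k^2)/4$, even after clipping.*

*(c) The complexity (3) satisfies $\mathbb E\,\Im/n\ge\frac45\big(1-\frac n{2k^2}\big)$.*

*(d) If $\tilde f$ minimizes $R_n(f)+\lambda\|f\|_\zeta$ for some possibly data-dependent $\lambda>0$, then $\mathbb ER(\operatorname{clip}\tilde f)\ge\frac1{64}-\frac{\pi n}{k^2}$.*

Part (b) covers every kernel, including kernels built from the input distribution. Part (d) concerns the infinite-width form of the weight-decay objective of Gatmiry et al., because the infimum of $\psi_1\|g\|_H^2+\psi_2\|h\|_K^2$ over factorizations of $f$ is $2\sqrt{\psi_1\psi_2}\|f\|_\zeta$. At $n=\lfloor k^2/400\rfloor$, the lower bounds in (b)–(d) are positive constants, while our risk is $\tilde O(n^{-1/2})$.

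## 4 Algorithm: perturbed projected gradient descent

We keep the architecture of Gatmiry et al., but change the initialization and the objective, use full gradients, and clip the output. The initialization combines symmetry with a large scale, as in lazy training (Chizat et al., 2019). As in the earlier work, the ReLU gates are determined by the initialization. We have not optimized the polynomial exponents, which are large.

**Initialization.** Let $r+1$ be the power of two in $(2n,4n]$. Set $m=\lceil Cn^{64}/\delta^8\rceil$, $\Gamma=\sqrt{2n}+1$ and $\kappa=2m^2\Gamma^2$. Independently draw $w_j\sim\mathcal N(0,I_d)$ and $v_j\sim\mathcal N(0,I_m)$ for $j\in[m]$, and a uniform sign matrix $S\in\{\pm1\}^{m\times m}$. Let $Q\in\{\pm1\}^{r\times(r+1)}$ be the Sylvester–Hadamard matrix with its all-ones row removed.

- The first layer has $m_1=m(r+1)$ units $(j,l)$, with $W^{(0)}_{(j,l)}=\kappa w_j$.
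- The matrix $W^s$ has $m_3=m+r$ rows. The $m$ *gate rows* have entries $S_{kj}$ in column $(j,l)$. The $r$ *feature rows* have entries $Q_{kl}$.
- The second layer has $m_2=2m$ units $(j,\pm)$, with $a_{(j,\pm)}=\pm1$ and $V^{(0)}_{(j,\pm)}=(v_j,0)$.

Training takes place in the subspace $\Phi$ where $V'$ vanishes on the gate columns and $\sum_lW'_{(j,l)}=0$ for every $j$. This is a sample-independent version of the orthogonality constraint of Gatmiry et al.

**Objective.** Let $g_\theta(x)\in\mathbb R^r$ be the feature coordinates of the input to the second layer. Let $h_\theta(x)\in\mathbb R^r$ be the derivative of the output with respect to these coordinates, as computed by backpropagation. Put $A_\theta=\|h_\theta\|^2+\|g_\theta\|^2$.

Let $\psi(t)$ equal $0$ for $t\le1$, $(t-1)^2$ for $1\le t\le2$, and $2t-3$ for $t\ge2$. It is convex, both $\psi$ and $\psi'$ are $2$-Lipschitz, and $\psi(t)\le2(t-1)_+$. With $C_0\ge1$ the universal constant of Lemma 4, define

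$$L_{M,\gamma}(\theta)=R_n(f_\theta)+\frac4n\sum_{i=1}^n\psi\Big(\frac{A_\theta(x_i)}M\Big)+\lambda\|\theta\|^2,\qquad\lambda=\frac{C_0\varpi M}{\gamma n}.\tag{7}$$

**Parameters.** Set

$$\eta=\frac1{200\Gamma^3(1+\lambda)},\quad\Delta=\frac1{9T^3},\quad J=18T^3+1,\quad p=\frac\delta{36n^3J},\quad\nu=\frac{\eta\Delta\sqrt p}{2\sqrt{\dim\Phi}},$$

where $T$ is the least positive integer such that

$$\Gamma\sqrt{2\Delta/\eta}\le\frac1n\qquad\text{and}\qquad\Big(1+\frac\eta{n^2}\Big)^T>\frac{2\Gamma\sqrt{2n}}{\nu p}.\tag{8}$$

In every run below, $1/n\le\lambda\le4C_0\varpi n$. The last expression in (8) is then polynomially bounded in $T,n,d,1/\delta$, so $T=\mathrm{poly}(n,\log(d/\delta))$.

---

**Algorithm 1**

1. Draw the initialization.
2. For each $(M,\gamma)$ such that $M$ and $1/\gamma$ are powers of two in $[1,2n]$, set $L=L_{M,\gamma}$ and $\theta=0$. Repeat the following round at most $J$ times:
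   - Set $\theta_0=\theta+\nu\Xi$, where $\Xi$ is a fresh standard Gaussian in $\Phi$.
   - For $0\le t<T$, set $\theta_{t+1}=\theta_t-\eta\operatorname{Proj}_\Phi\nabla L(\theta_t)$.
   - Set $\theta=\theta_T$. End the run if $L(\theta_0)-L(\theta_T)<\Delta$.
3. Give each run the score $(1+\gamma)L(\theta)+C_0\varpi/(\gamma n)$. Return $\operatorname{clip}f_\theta$ from the run with the lowest score.

---

## 5 High level idea of the analysis

**A bilinear model.** On all but a small fraction of inputs, no gate changes during training and the initial weights cancel in the output. The network then equals $\langle V^\top u(x),U^\top z(x)\rangle$, where $u$ and $z$ are random features for $K$ and $H$. We transfer a pair to this model through square roots of Gram matrices. No inverse needs to be bounded, which removes $\lambda_0$.

**Why the norms add.** Both the prediction and the activity are functions of the two numbers $\|h(x)\pm g(x)\|$. Each is the length of a linear function of the weights, and has Rademacher complexity $O(\sqrt{N/n})$. Where the activity is at most $2M$, the prediction is $O(\sqrt M)$-Lipschitz in these numbers. Elsewhere we charge the maximal loss, in the spirit of the loss augmentation of Wei & Ma (2019). The activity penalty pays for this charge.

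**Convergence.** The whole objective is a convex function of $\Theta\Theta^\top$, where $\Theta$ stacks $V$ and $U$. This is the setting of Burer & Monteiro (2003). We use the perturbation and localization idea of Jin et al. (2017). Each gradient step multiplies $\Theta$ by a matrix, which gives a short direct proof of near-global optimality.

## References

- Z. Allen-Zhu, Y. Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.
- Z. Allen-Zhu, Y. Li, Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. NeurIPS, 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- Y. Bai, J. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
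- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Programming, 2003.
- M. Chen, Y. Bai, J. Lee, T. Zhao, H. Wang, C. Xiong, R. Socher. Towards understanding hierarchical learning: benefits of neural representations. NeurIPS, 2020.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- K. Gatmiry, S. Jegelka, J. Kelner. Optimization and adaptive generalization of three layer neural networks. ICLR, 2022.
- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- M. Herbster, S. Pasteris, L. Tse. Online matrix completion with side information. NeurIPS, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
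- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- A. Ledent, R. Alves, Y. Lei, M. Kloft. Fine-grained generalization analysis of inductive matrix completion. NeurIPS, 2021.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- E. Nichani, A. Damian, J. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.
- N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010. Full version arXiv:1009.3896.
- C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019.
- J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

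# A Appendix

## A.1 Properties of the complexity measure

**Proof of Proposition 1.** For (a), take $M=\max\{1,\max_iA(x_i)\}$ in (4).

For (b), let $t=\|h\|_K\|g\|_H$. If $t=0$, use the zero pair. Otherwise rescale to $(ch,g/c)$ so that the two norms agree. Then $N=2t$ and $A\le t$, and $2t\max\{1,t\}\le2t^2+1$.

For (c), the kernel $P$ has feature map $K(x,\cdot)\otimes H(x,\cdot)$. The tensor $\sum_jh_j\otimes g_j$ represents $\langle h,g\rangle$, and its norm is at most $\sum_j\|h_j\|_K\|g_j\|_H\le\|h\|_K\|g\|_H$. ∎

## A.2 The core result

We state five lemmas and derive Theorem 1 from them. Their proofs are in Appendices A.4–A.6. Define

$$\xi(x)=\tfrac1mS\big(\sigma(w_j^\top x)\big)_j,\qquad z(x)=\tfrac1{\sqrt m}\big(\mathbf 1\{w_j^\top x>0\}\,x\big)_j\in\mathbb R^{md},$$

$$u(x)=\tfrac1{\sqrt{2m}}\big(\pm\mathbf 1\{v_j^\top\xi(x)>0\}\big)_{(j,\pm)}\in\mathbb R^{2m}.$$

Then $\|u(x)\|,\|z(x)\|\le1$. Call $x$ *stable* if $|w_j^\top x|\ge m^{-2}$ and $|v_j^\top\xi(x)|\ge m^{-2}$ for every $j$.

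For $\theta\in\Phi$, let $V\in\mathbb R^{2m\times r}$ consist of the feature columns of $V'$. Let $\mathbf W\in\mathbb R^{md\times(r+1)}$ have $l$-th column $(W'_{(j,l)})_j$, and set $U=\mathbf WQ^\top/\sqrt{r+1}$. We have $\mathbf W\mathbf 1=0$ and $Q^\top Q=(r+1)I-\mathbf 1\mathbf 1^\top$. Hence $\theta\mapsto\Theta=\binom VU$ is a linear isometry from $\Phi$ onto $\mathbb R^{(2m+md)\times r}$.

The *bilinear model* is

$$h_\Theta=V^\top u,\quad g_\Theta=U^\top z,\quad f_\Theta=\langle h_\Theta,g_\Theta\rangle,\quad A_\Theta=\|h_\Theta\|^2+\|g_\Theta\|^2.$$

We write $L(\Theta)$ for (7) evaluated on this model.

**Lemma 1.** *If $x$ is stable, then $f_\theta(x)=f_\Theta(x)$ and $A_\theta(x)=A_\Theta(x)$ on a neighborhood in $\Phi$ of the ball $\|\theta\|\le\Gamma$.*

**Lemma 2.** *With probability at least $1-\delta/3$, all $x_i$ are stable, a fresh input is unstable with probability at most $1/n$, and the Gram matrices of $(u(x_i))_i$ and $(z(x_i))_i$ are within $n^{-6}$ in operator norm of those of $K$ and $H$.*

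**Lemma 3.** *On the event of Lemma 2, for every pair with $N\le n$ there is $\Theta$ with $\|\Theta\|^2\le N$ such that, for all $i$,*

$$|f_\Theta(x_i)-\langle h,g\rangle(x_i)|\le n^{-2},\qquad|A_\Theta(x_i)-A(x_i)|\le2n^{-2}.$$

**Lemma 4.** *If $C_0$ is a large enough universal constant, then with probability at least $1-\delta/3$, for every $(M,\gamma)$ used by the algorithm and every $\Theta$ with $\|\Theta\|^2\le2n$,*

$$R(\operatorname{clip}f_\Theta)\le(1+\gamma)L_{M,\gamma}(\Theta)+\frac{C_0\varpi}{\gamma n}.$$

**Lemma 5.** *Fix the sample and the initialization, and run Algorithm 1 on the bilinear model. With probability at least $1-\delta/3$, every run stays in the ball $\|\Theta\|\le\Gamma$ and ends with $L(\Theta)\le\min L+1/n$.*

**Proof of Theorem 1.** Work on the events of Lemmas 2, 4 and 5. By Lemma 1, the runs on the network and on the bilinear model coincide. Every run ends with $L\le L(0)+1/n\le2$, so $\|\Theta\|^2\le2/\lambda\le2n$. The loss of a clipped predictor is at most $4$, so unstable test points contribute at most $4/n$ to the risk. Lemma 4 and the selection rule give

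$$R(\hat f)\le\min_{(M',\gamma')}\Big\{(1+\gamma')\min_\Theta L_{M',\gamma'}(\Theta)+\frac{C_0\varpi}{\gamma'n}\Big\}+\frac6n,\tag{9}$$

where the outer minimum is over the runs.

Fix a pair, $\gamma\in(0,1]$ and $M\ge1$. It suffices to prove (5) with $\zeta_+$ replaced by the expression in braces in (4). This is trivial if $\gamma\le1/n$ or $MN>n$, because $R(\hat f)\le4$. Otherwise $N\le n$ and $A\le n$. Replacing $M$ by $\min\{M,n\}$ then does not increase the expression, so assume $M\le n$.

Choose the run with $M'\in[M,2M)$ and $\gamma'\in(\gamma/2,\gamma]$, and take $\Theta$ from Lemma 3. Both $|f_\Theta|$ and $|\langle h,g\rangle|$ are at most $n$. Using also the properties of $\psi$, we get

$$L_{M',\gamma'}(\Theta)\le R_n(\langle h,g\rangle)+\frac8n\sum_i\Big(\frac{A(x_i)}M-1\Big)_++\frac{4C_0\varpi MN}{\gamma n}+\frac Cn .$$

Substituting into (9) proves (5). There are $O(\log^2n)$ runs, each with at most $JT$ steps. ∎

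## A.3 Proof of Theorem 2

(a) Almost surely $\zeta_+\le\Lambda_\infty$. Also $(f(x)-y)^2\le2+A(x)^2/2\le2+\Lambda_\infty$, since $A\le N/2$. By Bernstein's inequality and AM–GM, with probability at least $1-\delta$,

$$R_n(f)\le(1+\gamma)R(f)+\frac{C\varpi(\Lambda_\infty+1)}{\gamma n}\qquad\text{for all }\gamma\in(0,1].$$

Theorem 1 now gives $R(\hat f)\le(1+3\gamma)R(f)+C\varpi(\Lambda_\infty+1)/(\gamma n)$. Minimize over $\gamma$.

(b) Take expectations in (5). The failure event contributes at most $4/n$. The claim is trivial for $\Lambda_q>n$, so it suffices to show that $\mathbb E\zeta_+\le2n\varepsilon_q(\Lambda_q)+1$ when $\Lambda_q\le n$.

First, $\zeta_+\le\Lambda_\infty\le N\max\{1,N\}\le\Lambda_q^2+1$ almost surely. This handles the second term in $\varepsilon_q$, as well as the cases $q=\infty$ and $N=0$. In the remaining case, put $\bar A=\max\{1,\|A\|_q\}$ and $M=\bar A(n/\Lambda_q)^{1/(q+1)}\ge1$. Since $(t-1)_+\le t^q$ for $t\ge0$,

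$$\mathbb E\zeta_+\le MN+n(\bar A/M)^q=2n(\Lambda_q/n)^{q/(q+1)}.\qquad∎$$

## A.4 Rademacher complexity

Let $\epsilon_i,\epsilon_{ij}$ be independent uniform signs. We use two published results.

*Vector contraction* (Maurer, 2016). If $\varphi_i:\mathbb R^2\to\mathbb R$ are $\ell$-Lipschitz and $b$ ranges over a class of $\mathbb R^2$-valued functions, then

$$\mathbb E\sup_b\sum_i\epsilon_i\varphi_i(b(x_i))\le\sqrt2\,\ell\;\mathbb E\sup_b\sum_{i,j}\epsilon_{ij}b_j(x_i).$$

*Optimistic rates* (Srebro et al., 2010, Theorem 1, applied to the loss $t^2$ and followed by AM–GM). Let $\mathcal F$ be a class of $[0,2]$-valued functions of $(x,y)$. Let $\mathcal R_n$ be the supremum over samples of $\mathbb E\sup_{\rho\in\mathcal F}|\frac1n\sum_i\epsilon_i\rho(x_i,y_i)|$. With probability at least $1-\delta'$, for all $\rho\in\mathcal F$ and $\gamma\in(0,1]$,

$$\mathbb E\rho^2\le\frac{1+\gamma}n\sum_i\rho(x_i,y_i)^2+\frac C\gamma\Big(\mathcal R_n^2\log^3n+\frac{\log(1/\delta')}n\Big).\tag{10}$$

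**Proof of Lemma 4.** Condition on the initialization.

*A Lipschitz surrogate.* Let $c_\pm(x)=(u(x),\pm z(x))$, and let $b_\Theta(x)\in\mathbb R^2$ have coordinates $b_\pm=\|\Theta^\top c_\pm(x)\|=\|h_\Theta(x)\pm g_\Theta(x)\|$. Then

$$f_\Theta=\frac{b_+^2-b_-^2}4,\qquad A_\Theta=\frac{\|b\|^2}2 .$$

For $b\in\mathbb R^2$ and $|y|\le1$, define

$$\rho_M(b,y)=\max\Big\{\Big|\operatorname{clip}\Big(\frac{b_+^2-b_-^2}4\Big)-y\Big|,\ 2\min\Big\{1,\Big(\frac{\|b\|^2}{2M}-1\Big)_+\Big\}\Big\}.$$

On the disc $\|b\|\le2\sqrt M$, the two entries are Lipschitz in $b$ with constants $\sqrt M$ and $4/\sqrt M$. On the boundary of the disc and outside it, $\rho_M=2$. As $M\ge1$, the function $\rho_M(\cdot,y)$ is $4\sqrt M$-Lipschitz on $\mathbb R^2$. Moreover,

$$(\operatorname{clip}f_\Theta-y)^2\le\rho_M(b_\Theta,y)^2\le(f_\Theta-y)^2+4\psi(A_\Theta/M).\tag{11}$$

*Its complexity.* For $\omega\sim\mathcal N(0,I_r)$, we have $\|\Theta^\top c\|=\sqrt{\pi/2}\,\mathbb E|\langle\Theta\omega,c\rangle|$ and $\mathbb E\|\Theta\omega\|\le\|\Theta\|$. Therefore

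$$\sum_i\epsilon_i\|\Theta^\top c_\pm(x_i)\|\le\sqrt{\pi/2}\,\|\Theta\|\sup_{\|w\|\le1}\sum_i\epsilon_i|\langle w,c_\pm(x_i)\rangle|.$$

By scalar contraction and $\|c_\pm\|^2\le2$, the last supremum has mean at most $\sqrt{2n}$.

Fix $s\ge1$, and consider the class of functions $\rho_M(b_\Theta(x),y)$ with $M\|\Theta\|^2\le s$. Subtract the member at $\Theta=0$, which is $|y|$. Apply vector contraction to the centered class and to its negative, both of which contain zero. This gives

$$n\mathcal R_n\le\sqrt n+2\cdot\sqrt2\cdot4\sqrt M\cdot2\sqrt{\pi ns/M}\le C\sqrt{sn}.$$

*Union bound.* Apply (10) for every $M$ used by the algorithm and every power of two $s\in[1,8n^2]$. There are $O(\log^2n)$ such classes. Each $\Theta$ with $\|\Theta\|^2\le2n$ lies in one with $s\le2(M\|\Theta\|^2+1)$. By (11), for $C_0$ large enough, with probability at least $1-\delta/3$,

$$R(\operatorname{clip}f_\Theta)\le(1+\gamma)\big(L(\Theta)-\lambda\|\Theta\|^2\big)+\frac{C_0\varpi(M\|\Theta\|^2+1)}{\gamma n}.$$

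The definition of $\lambda$ finishes the proof. ∎

## A.5 Constructing a good network

**Proof of Lemma 1.** We have $\kappa|w_j^\top x|\ge2\Gamma^2>|W'_{(j,l)}x|$. So unit $(j,l)$ outputs $\mathbf 1\{w_j^\top x>0\}(\kappa w_j^\top x+W'_{(j,l)}x)$.

Now apply $W^s/\sqrt{m_1}$. In the gate rows the $W'$ terms sum to zero, leaving $\kappa\sqrt{m_1}\,\xi(x)$. In the feature rows the $\kappa$ terms cancel because $Q\mathbf 1=0$, leaving $g_\theta(x)=U^\top z(x)$.

The preactivation of unit $(j,\pm)$ is therefore

$$\kappa\sqrt{m_1}\,v_j^\top\xi(x)+V_{(j,\pm)}\,g_\theta(x).$$

The first term has magnitude at least $2\Gamma^2$ and the second at most $\Gamma^2$, so the first determines the sign. In the output, the first terms of $(j,+)$ and $(j,-)$ cancel. What remains is $\langle V^\top u(x),g_\theta(x)\rangle$, and $h_\theta(x)=V^\top u(x)$. The sign comparisons are strict, so they persist on a neighborhood of the ball. ∎

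**Proof of Lemma 2.** Fix unit vectors $x,x'$ with inner product $t$. For standard Gaussian $w$,

$$\Pr(w^\top x>0,\ w^\top x'>0)=F_2(t),\qquad\mathbb E\,\sigma(w^\top x)\sigma(w^\top x')=F_3(t).$$

The first identity gives $\mathbb E|\langle z(x),z(x')\rangle-H(x,x')|\le m^{-1/2}$.

Let $b=m^{-1/2}(\sigma(w_j^\top x))_j$, and define $b'$ likewise. Given the $w_j$, the variable $\langle\xi(x),\xi(x')\rangle$ has mean $\langle b,b'\rangle$ and variance at most $3\|b\|^2\|b'\|^2/m$. Since $\mathbb E\sigma(w^\top x)^4=3/2$, we have $\mathbb E\|b\|^2\|b'\|^2\le3/2$ and $\operatorname{Var}\langle b,b'\rangle\le3/(2m)$. Thus

$$\mathbb E\big(\langle\xi(x),\xi(x')\rangle-F_3(t)\big)^2\le6/m.\tag{12}$$

Apply Chebyshev's inequality to $(x,x')$, $(x,x)$ and $(x',x')$, noting that $F_3(1)=1/2$. Except with probability $18m^{-1/2}$, the cosine between $\xi(x)$ and $\xi(x')$ is within $Cm^{-1/4}$ of $2F_3(t)$. Given $\xi$, the variable $\langle u(x),u(x')\rangle$ has variance at most $1/m$, and its mean is $F_2$ of this cosine. As $F_2$ is $\frac12$-Hölder,

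$$\mathbb E|\langle u(x),u(x')\rangle-K(x,x')|\le Cm^{-1/8}.$$

The operator norm is at most the sum of the absolute entries. By Markov's inequality, the Gram matrix claims fail with probability at most $Cn^8m^{-1/8}$.

By (12), $\Pr(\|\xi(x)\|<1/2)\le96/m$. Gaussian anticoncentration and a union bound then show that a fixed $x$ is unstable with probability at most $1/m+96/m+2/m=99/m$. So each of the two stability claims fails with probability at most $99n/m$, by a union bound and by Markov's inequality respectively. Our choice of $m$ makes the total at most $\delta/3$. ∎

**Proof of Lemma 3.** Let $\mathbf K,\mathbf H$ be the Gram matrices of the kernels. The matrices with rows $h(x_i)$ and $g(x_i)$ can be written as $\mathbf K^{1/2}B_h$ and $\mathbf H^{1/2}B_g$, with $\|B_h\|\le\|h\|_K$ and $\|B_g\|\le\|g\|_H$.

The matrix $\binom{B_h}{B_g}$ has $2n\le r$ rows. Replace it by a matrix with $r$ columns and the same inner products between rows. This preserves its norm and all the values $\langle h,g\rangle(x_i)$ and $A(x_i)$.

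Let $\mathbf u$ have rows $u(x_i)$. By the polar decomposition, there is $O$ with $\|O\|_{\rm op}\le1$ and $\mathbf uO=(\mathbf u\mathbf u^\top)^{1/2}$. Set $V=OB_h$, and define $U$ from $z$ and $B_g$ in the same way. Then $\|\Theta\|^2\le N$.

Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|_{\rm op}\le\|X-Y\|_{\rm op}^{1/2}$ (Bhatia, 1997, Theorem X.1.1). So $(h_\Theta(x_i),g_\Theta(x_i))$ is within $n^{-3}\sqrt N$ of the $i$-th row of $(\mathbf K^{1/2}B_h,\mathbf H^{1/2}B_g)$. Both vectors have length at most $\sqrt N$. Hence the activities differ by at most $2n^{-3}N$, and the predictions by at most $n^{-3}N$. ∎

## A.6 Convergence

**Proof of Lemma 5.** Fix a run.

*Convexity and smoothness.* Let $u_i=(u(x_i),0)$ and $z_i=(0,z(x_i))$. Put $X_i=\frac12(u_iz_i^\top+z_iu_i^\top)$ and $Y_i=u_iu_i^\top+z_iz_i^\top$. Then $L(\Theta)=F(\Theta\Theta^\top)$ for the convex function

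$$F(Z)=\frac1n\sum_i\Big[(\langle X_i,Z\rangle-y_i)^2+4\psi\big(\langle Y_i,Z\rangle/M\big)\Big]+\lambda\operatorname{tr}Z .$$

Since $\|X_i\|^2\le1/2$ and $\|Y_i\|^2\le2$, the gradient $\nabla F$ is $17$-Lipschitz. Write $G(\Theta)=\nabla F(\Theta\Theta^\top)$, so that $\nabla L=2G\Theta$.

On the ball of radius $\Gamma$, we have $\|G\|_{\rm op}\le1+\lambda+17\Gamma^2$, and $G$ is $34\Gamma$-Lipschitz. It follows that $L$, $\nabla L$ and $2G$ are all $\eta^{-1}$-Lipschitz on this ball.

If $L(\Theta_t)\le2$, then $\|\Theta_t\|\le\sqrt{2n}=\Gamma-1$. The next step has length at most $1$, so it stays in the ball, and

$$L(\Theta_{t+1})\le L(\Theta_t)-\frac1{2\eta}\|\Theta_{t+1}-\Theta_t\|^2.\tag{13}$$

*The perturbations.* Let $\mathcal S$ be the span of all $u_i$ and $z_i$, of dimension $s\le2n\le r$. Each $G$ is symmetric, preserves $\mathcal S$, and equals $\lambda I$ on $\mathcal S^\perp$. Let $B\in\mathbb R^{s\times r}$ be the projection of the columns of $\Theta_0$ onto $\mathcal S$, written in an orthonormal basis.

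Given the past, the rows of $B$ are independent Gaussians with covariance $\nu^2I_r$. For each row, there is a unit vector orthogonal to all the other rows and determined by them. So each row is at distance at least $\nu p$ from the span of the others, except with probability $p$. Every unit vector $c\in\mathbb R^s$ has a coordinate of magnitude at least $1/\sqrt{2n}$. Hence, except with probability $2np$,

$$\|B^\top c\|\ge\nu p/\sqrt{2n}\qquad\text{for all unit }c.\tag{14}$$

By Markov's inequality, $\|\nu\Xi\|\le\eta\Delta/2$ except with probability $p$. There are at most $4n^2$ runs, and $3npJ=\delta/(12n^2)$. Thus both properties hold in all rounds of all runs with probability at least $1-\delta/3$. Assume that they do.

*Termination.* The first round starts with $L\le1$. A perturbation raises $L$ by at most $\Delta/2$. So a round that does not end the run lowers $L$ by at least $\Delta/2$ overall. By induction every round starts with $L\le1$, and every iterate has $L\le2$. Since $L\ge0$, the stopping rule is met within $J$ rounds.

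*The last round.* Write $G_t=G(\Theta_t)$. By (13), $\sum_t\|\Theta_{t+1}-\Theta_t\|^2\le2\eta\Delta$ in this round. Therefore

$$\|\nabla L(\Theta_0)\|\le\sqrt{2\Delta/\eta},\qquad\|\Theta_t-\Theta_0\|\le\sqrt{2T\eta\Delta}\le\frac1{3T}.$$

We claim that $G_0\succeq-I/(2n^2)$. Suppose not. Let $E_t$ be the restriction of $I-2\eta G_t$ to $\mathcal S$. Then $\mu=\|E_0\|_{\rm op}\ge1+\eta/n^2$ and $\|E_t-E_0\|_{\rm op}\le1/(3T)$. Expanding the product around the $T$-th power of the symmetric matrix $E_0$ gives

$$\|E_{T-1}\cdots E_0\|_{\rm op}\ge\mu^T-\Big[\Big(\mu+\frac1{3T}\Big)^T-\mu^T\Big]\ge(2-e^{1/3})\mu^T\ge\frac{\mu^T}2.$$

The projection of $\Theta_T$ onto $\mathcal S$ is $E_{T-1}\cdots E_0B$. By (14) and (8), its norm is at least $\mu^T\nu p/(2\sqrt{2n})>\Gamma$. This contradiction proves the claim.

Let $\Theta_*$ minimize $L$. Then $\|\Theta_*\|^2\le L(0)/\lambda\le n$. By convexity of $F$, the claim, and (8),

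$$L(\Theta_0)-L(\Theta_*)\le\langle G_0,\Theta_0\Theta_0^\top-\Theta_*\Theta_*^\top\rangle\le\frac\Gamma2\|\nabla L(\Theta_0)\|+\frac{\|\Theta_*\|^2}{2n^2}\le\frac1n .$$

Finally, $L(\Theta_T)\le L(\Theta_0)$ by (13). ∎

## A.7 Minimax lower bounds

**Proof of Theorem 3.** On orthonormal inputs, the Gram matrix of $H$ is $I/2$, and that of $K$ dominates $(I+\mathbf 1\mathbf 1^\top)/6$. Functions specified on such inputs are extended by minimum-norm interpolation. In both parts we bound the average risk over independent uniform signs $\tau_j$, so the bound holds for some fixed signs.

(a) Let $M=\min\{\Lambda,(n/\Lambda)^{1/(q+1)}\}\ge1$, so that $\Lambda M/n=\varepsilon_q(\Lambda)\le1$. Put $D=\lfloor\Lambda M\rfloor$. For $j\le D$, give $e_j$ mass $1/n$ and label $\tau_j$. Give the remaining mass to $e_{D+1}$, with label $0$.

Let $h(e_j)=\sqrt M$ and $g(e_j)=\tau_j/\sqrt M$ for $j\le D$, and let both vanish at $e_{D+1}$. The all-ones vector and the indicator of $e_{D+1}$ each have an interpolant of squared $K$-norm at most $6$. Hence $N\le24M+2D/M\le26\Lambda$. Also $\|A\|_q\le2M(\Lambda M/n)^{1/q}\le2$, so $\Lambda_q\le52\Lambda$.

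Each $e_j$ with $j\le D$ is unobserved with probability $(1-1/n)^n\ge1/4$. Its expected loss is then at least $1$. The expected risk is at least $D/(4n)\ge\varepsilon_q(\Lambda)/8$.

(b) This adapts a lower-bound construction of Srebro et al. (2010). Put $D=\lfloor\sqrt{\Lambda n}/s\rfloor\in[1,n]$ and $t=\sqrt{D/(16n)}\le1/4$. Let $x$ be uniform on $e_1,\dots,e_D$, and let $y\in\{\pm s\}$ have mean $st\tau_j$ at $e_j$.

The regression function is represented by $h=1$ and $g(e_j)=st\tau_j$, and has risk at most $s^2$. Here $N\le4+\Lambda/8$ and $A\le2$ on the support, so $\Lambda_\infty\le9\Lambda$.

The laws of the sample under two sign vectors that differ only in $\tau_j$ have Kullback–Leibler divergence at most $4nt^2/D=1/4$. By Pinsker's inequality, every test for $\tau_j$ errs with probability at least $1/4$. Apply this to the sign of $\tilde f(e_j)$. The expected excess risk is at least $s^2t^2/4\ge s\sqrt{\Lambda/n}/128$. ∎

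## A.8 Separation from kernels and weight decay

**Proof of Theorem 4.** Identify functions on the support with vectors in $\mathbb R^{k^2}$. The target $\mathbf y=(\alpha_a\beta_b)_{a,b}$ is independent of the sampled inputs, and $\mathbb E\,\mathbf y\mathbf y^\top=I$. Let $\Omega$ be the set of observed cells.

(a) Take $h(x)=\sqrt2\sum_a\alpha_ax_a$ and $g(x)=\sqrt2\sum_b\beta_bx_{k+b}$. On the support, $hg=y$ and $A=2$. By (2), $N\le8\pi k+8k$. Apply Theorem 1 and Proposition 1(a).

(b) The first claim is the usual dimension argument. The projection of $\mathbf y$ onto an independent subspace of dimension at most $n$ has expected squared norm at most $n$, while $\|\mathbf y\|^2=k^2$.

For the second claim, fix $(a,b)\notin\Omega$ and all signs other than $\alpha_a,\beta_b$. No observed label involves both of these signs. So the prediction at $x_{ab}$ is affine in $(\alpha_a,\beta_b)$, and its product with $\alpha_a\beta_b$ sums to zero over the four sign choices. For at least one choice this product is nonpositive, and the loss is then at least $1$, with or without clipping. At least $k^2-n$ cells are unobserved.

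(c) Let $P_\Omega$ be the Gram matrix of $P$ on $\Omega$. Its diagonal entries are $1/4$. By Proposition 1(c),

$$\Im\ge\inf_f\Big\{\sum_{(a,b)\in\Omega}(f(x_{ab})-\mathbf y_{ab})^2+\|f\|_P^2\Big\}=\mathbf y_\Omega^\top(I+P_\Omega)^{-1}\mathbf y_\Omega .$$

Given $\Omega$, the right side has mean $\operatorname{tr}(I+P_\Omega)^{-1}\ge|\Omega|^2/\operatorname{tr}(I+P_\Omega)=\frac45|\Omega|$. Finally, $\mathbb E|\Omega|\ge n-\binom n2/k^2$.

(d) We first show that memorizing the sample is cheap. Let $S$ be the symmetric matrix with $S_{a,k+b}=S_{k+b,a}=\mathbf y_{ab}$ for $(a,b)\in\Omega$, and zeros elsewhere. The function $1\cdot x^\top Sx$ interpolates the sample. By (2), its squared $\zeta$-norm is at most $4\cdot2\pi\cdot2n$. Every minimizer therefore satisfies $\|\tilde f\|_\zeta^2\le16\pi n$.

Next we show that functions of small norm predict badly. Distinct support points have inner product $1/2$ if they share a row or column, and $0$ otherwise. So the Gram matrix of $P$ on the support is

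$$p_0\,(I\otimes\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top\otimes I)+(\tfrac14-2p_0)I,$$

where $p_0>0$ is the value of $P$ at inner product $1/2$.

Partition $[k]^2$ into $k^2/4$ blocks of size $2\times2$. For a block $\mathcal B$, let $c_{\mathcal B}$ be the pattern $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on $\mathcal B$, extended by zero. These vectors are orthogonal. Their row and column sums vanish, so they are eigenvectors of the Gram matrix with eigenvalue $\frac14-2p_0$. The functionals $f\mapsto\langle c_{\mathcal B},f\rangle$ therefore have orthogonal representers of norm at most $1$ in the RKHS of $P$. By Bessel's inequality and Proposition 1(c),

$$\sum_{\mathcal B}\langle c_{\mathcal B},\tilde f\rangle^2\le\|\tilde f\|_P^2\le16\pi n .$$

Call $\mathcal B$ *alternating* if $\mathbf y=\pm c_{\mathcal B}$ on $\mathcal B$. The expected number of alternating blocks is $k^2/16$. If $y\tilde f\ge1/2$ on all four cells of such a block, then $\langle c_{\mathcal B},\tilde f\rangle^2\ge4$. This can happen for at most $4\pi n$ blocks. Every other alternating block has a cell where the clipped loss is at least $1/4$. Hence

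$$\mathbb ER(\operatorname{clip}\tilde f)\ge\frac1{4k^2}\Big(\frac{k^2}{16}-4\pi n\Big)=\frac1{64}-\frac{\pi n}{k^2}.\qquad∎$$
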